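# Exact Exponential Rates for the Dirichlet-based Pólya Tree Posterior on Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Dirichlet-based Pólya tree (D-P tree) posterior concentrates around a copula. Ning and Shephard (2017) proved consistency in total variation for smooth densities, provided that the sample size $N$ is at least of order $2^{10M}M^{2+\eta}$, where $M$ is the depth of the tree. We replace this requirement by a necessary and sufficient condition, which the canonical prior meets for every $M\to\infty$, including $M=\infty$. Under it, a total variation error of at least $\delta$ has posterior probability $\exp\{-NL(\delta)+o(N)\}$, where $L$ is Vajda's function. This holds for every copula density, in every dimension, and with ranks in place of known margins. We also find the exponent for copulas with a singular part. For known margins, we show that the canonical posterior obeys a large deviation principle in the total variation topology if and only if the copula has finite mutual information, and we obtain exact exponents for shrinking neighborhoods.

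KEY WORDS: copula, Pólya tree, posterior consistency, large deviations, inverse Sanov theorem, ranks

## 1. INTRODUCTION

A copula carries all the dependence in a distribution with continuous margins, so a nonparametric prior for copulas should be able to learn a wide range of them. For this purpose Ning and Shephard (2017) introduced the D-P tree, a conjugate prior that divides the mass of each dyadic square among its quarters by a Dirichlet vector. Their main theorem states that, for a smooth density and a sufficiently shallow tree, the posterior probability of a fixed total variation error tends to zero.

In this article we compute the exact exponential order of that probability. For the canonical prior, every copula density and every sequence of depths $M\to\infty$, almost surely
$$
\frac1N\log \Pr\{d_{TV}(\mathcal P_M,C)\ge\delta\mid \boldsymbol Y\}\to -L(\delta),\qquad L(\delta)=2\delta^2+\tfrac49\delta^4+\cdots .
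$$
The limit depends on neither the copula nor the dimension, and it is unchanged when only ranks are observed. For general hyper-parameters there is a dichotomy: either this limit holds at every copula density, or the posterior is inconsistent at every copula density. For known margins we go on to prove a large deviation principle in total variation, and we identify exactly the densities for which it holds.

Earlier work on Pólya trees gives sufficient conditions for consistency, and orders of contraction. For densities of finite entropy, Barron, Schervish and Wasserman (1999) obtained Hellinger consistency with level-$j$ hyper-parameters $8^j$. Walker (2004) reduced these to $j^{3+q}$, $q>0$, with an exponential upper bound on the posterior probability. Corrêa, Stern and Stern (2025) used the product structure of the tree to prove Kullback–Leibler and total variation consistency in several dimensions. Contraction rates over Hölder classes are given by Castillo (2017) and Castillo and Randrianarisoa (2022). To our knowledge, none of this work identifies the exact exponent.

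Exact exponents are known in other settings. Ganesh and O'Connell (1999, 2000) proved inverse Sanov theorems for finite sample spaces and, in the weak topology, for Dirichlet process posteriors. Feng (2025) gave unconditional versions. These cannot be strengthened to total variation, because a Dirichlet process is discrete and lies at distance one from every copula. Shalizi (2009) proved a general principle under assumptions on a sieve where log-likelihoods converge uniformly. Our results need no such sieve, and the first of them needs no Kullback–Leibler support condition.

Section 2 reviews the prior and the theorem to be improved. Section 3 compares the posterior with a Dirichlet process, and Section 4 states the large deviation results. Section 5 treats normalization, extensions and limitations, and Section 6 concludes. All propositions are proved in the Appendix.

## 2. THE D-P TREE PRIOR ON A COPULA

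### 2.1 The Prior and Its Posterior

Let $d\ge2$, $k=2^d$ and $I=(0,1]^d$, with uniform measure $\mu$. Let $\Pi_j$ be the partition of $I$ into $k^j$ half-open dyadic cubes, called cells, and let $B_j(x)\in\Pi_j$ be the cell containing $x$. Fix hyper-parameters $0<a_1\le a_2\le\cdots$. The canonical choice is $a_j=j^2$.

**Definition 1.** To each $A\in\Pi_{j-1}$ attach an independent vector $\boldsymbol Z_A=(Z_B)\sim Dirichlet(a_j,\dots,a_j)$, indexed by the $k$ children $B$ of $A$. The $M$-level D-P tree $\mathcal P_M$ is the random measure with density $p_M(x)=\prod_{j=1}^M kZ_{B_j(x)}$.

Suppose the data $\boldsymbol Y$ consist of $N$ points, of which $n_B$ lie in $B$. Under the posterior the vectors stay independent, and $\boldsymbol Z_A$ is Dirichlet with parameters $a_j+n_B$. We write $\bar{\mathcal P}_M$ and $\bar p_M$ for the posterior means.

The second moment of a Beta variable gives, for $x\in B\in\Pi_m$,
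$$
\mathrm E\{(p_M/p_m)^2(x)\mid\boldsymbol Y\}\le\prod_{m<j\le M}\Big(1+\frac{n_B+1}{a_j}\Big)^2\le\exp\Big\{2(n_B+1)\sum_{m<j\le M}\frac1{a_j}\Big\}. \tag{1}
$$
Under the condition of Kraft (1964),
$$
\sum_{j\ge1}1/a_j<\infty, \tag{2}
$$
the martingale $p_M$ therefore converges in $L^2$ to a density $p_\infty$. We allow $M=\infty$ whenever (2) holds.

Let $U_1,U_2,\dots$ be i.i.d. from a copula $C$, viewed as a measure on $I$. *Exact data* means $Y_i=U_i$. *Rank data* means that $Y_i$ is the vector of coordinatewise ranks of $U_i$ among $U_1,\dots,U_N$, divided by $N+1$. Ranks are available whenever the margins are continuous, and we apply the same update to them.

Write $C=C^a+C^s$, where $C^a$ has density $c$ and $C^s$ is singular with mass $s$. Let $c_j$ be the average of $c$ over the cells of $\Pi_j$. When $s=0$, let $C_j$ be the measure with density $c_j$, and put $C_\infty=C$. The level-$j$ histogram is $h_j(x)=k^jn_{B_j(x)}/N$.

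We use $d_{TV}(P,Q)=\sup_S|P(S)-Q(S)|$. The Kullback–Leibler divergence is $D(P\|Q)$, and $\mathrm{kl}(z,y)$ is its value for Bernoulli laws with means $z$ and $y$.

### 2.2 Ning and Shephard's Consistency Theorem

Proposition 5 of Ning and Shephard (2017) concerns $d=2$, $a_j=j^2$ and exact data, and its proof uses a continuously differentiable density. Let $\gamma(M)$ be the smallest positive probability of a level-$M$ cell, which is $O(4^{-M})$. The proposition makes three assertions:

- the posterior variance of $\mathcal P_M(S)$ is $O(M/\{N\gamma(M)\})$, uniformly in $S$;
- the error of the posterior mean is $O(M/\{\sqrt N\gamma(M)\}+M^3/\{N\gamma(M)\})$, uniformly in $S$;
- the posterior is consistent in total variation when $N$ is at least of order $2^{10M}M^{2+\eta}$.

Section 3 improves the first two assertions, and Section 4 gives the sharp form of the third.

## 3. OUR APPROACH: COMPARISON WITH A DIRICHLET PROCESS

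For any data, the posterior mass of a set is less dispersed, in convex order, than its mass under a Dirichlet process with the same mean and precision $N+ka_1$. This gives bounds free of $M$ and $\gamma(M)$.

**Proposition 1 (Finite-sample bounds).** *Take any data, any depth $M\ge1$ and any Borel set $S$. Put $z=\bar{\mathcal P}_M(S)$ and $K=N+ka_1$. Then:*

*(a) $\mathrm{var}\{\mathcal P_M(S)\mid\boldsymbol Y\}\le z(1-z)/(K+1)$, with equality for $S\in\Pi_1$;*

*(b) $\Pr\{\mathcal P_M(S)\le y\mid\boldsymbol Y\}\le\exp\{-K\,\mathrm{kl}(z,y)\}$ for $0<y\le z$;*

*(c) $\frac12\|\bar p_M-h_M\|_1\le N^{-1}\sum_{j\le M}k^ja_j$ for finite $M$.*

In particular, the posterior variance is below $1/(4N)$ at every depth. For exact data and $s=0$, part (c) and the Cauchy–Schwarz inequality give
$$
\mathrm E\sup_S|\bar{\mathcal P}_M(S)-C(S)|\le\tfrac12\|c-c_M\|_1+\tfrac12\sqrt{k^M/N}+2k^Ma_M/N .
$$
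The first term is the unavoidable discretization error. It disappears if $S$ ranges only over unions of level-$M$ cells.

To pass from single sets to total variation, we cut the tree at a level $m$ with $k^m=o(N)$. The coarse levels generate only $e^{o(N)}$ sets, so a union bound in (b) loses nothing in the exponent. The fine levels form many independent subtrees, and their joint effect is negligible outside an event of superexponentially small probability.

## 4. LARGE DEVIATIONS OF THE D-P TREE POSTERIOR

Throughout this section $M=M_N\to\infty$ is deterministic, and
$$
V_N=\sum_{j=1}^{M}\frac1{a_j+Nk^{-j}} .
$$

### 4.1 The Exact Exponent in Total Variation

Since $\mathcal P_M$ has a density, $d_{TV}(\mathcal P_M,C)\ge s$ always. For $0<\delta<1-s$ define
$$
L_s(\delta)=\inf_{\delta<z\le1-s}\mathrm{kl}(z,z-\delta).
$$
This function is finite and convex, hence continuous, and $L_s(\delta)\ge2\delta^2$. The function $L=L_0$ is the sharp lower bound on divergence in terms of total variation (Vajda 1970). Our main result follows.

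**Proposition 2 (Exact exponent and dichotomy).**

*(a) Suppose $V_N\to0$. For every copula with $s<1$, and for exact or rank data, almost surely*
$$
\lim_{N\to\infty}\frac1N\log\Pr\{d_{TV}(\mathcal P_M,C)\ge s+\delta\mid\boldsymbol Y\}=-L_s(\delta)\qquad\text{for all }0<\delta<1-s,
$$
*and $d_{TV}(\bar{\mathcal P}_M,C)\to s$.*

*(b) Suppose $V_N\not\to0$. For every copula with a density,*
$$
\limsup_{N\to\infty}\ \inf_{\boldsymbol Y}\ \mathrm E\{d_{TV}(\mathcal P_M,C)\mid\boldsymbol Y\}>0,
$$
*where the infimum is over all data sets of size $N$.*

Under (2), dominated convergence gives $V_N\to0$ for every choice of depths. The canonical prior thus needs no relation between $N$ and $M$ and no smoothness. For constant $a_j$, the condition becomes $k^M=o(N)$. For $a_j=j$, it becomes $\limsup M/\log_kN\le1$.

### 4.2 Exponential Moments of the Kullback–Leibler Divergence

For a copula with a density, $J=\int c\log c\,d\mu$ is its mutual information. For a cell $A$ with $C(A)>0$, let $\theta_A$ be the vector of ratios $C(B)/C(A)$ over its children. Put $\Delta_A=C(A)D(\theta_A\|\boldsymbol u)$, where $\boldsymbol u=(1/k,\dots,1/k)$, and put $\Delta_A=0$ if $C(A)=0$. The chain rule gives $\sum_A\Delta_A=J$. Define
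$$
\epsilon_N^2=V_N+D(C\|C_M)+\sum_{j\le M}\sum_{A\in\Pi_{j-1}}\frac{a_j\Delta_A}{a_j+NC(A)}+\frac{\log^2N}{N}.
$$

**Proposition 3 (Exponential moments).** *Assume (2), exact data, $s=0$ and $J<\infty$. Then $\epsilon_N\to0$, and almost surely, for every $0<t<1$,*
$$
\log \mathrm E\big[\exp\{tN\,D(C\|\mathcal P_M)\}\mid\boldsymbol Y\big]=O(N\epsilon_N^2).
$$

The density may be unbounded and may vanish. For example, every nondegenerate Gaussian copula is covered.

### 4.3 An Inverse Sanov Theorem

Let $\mathcal D$ be the Polish space of absolutely continuous probability measures on $I$, with metric $d_{TV}$.

**Proposition 4 (Large deviation principle).** *Assume (2), exact data and $s=0$.*

*(a) If $J<\infty$, then almost surely, for every Borel set $G\subset\mathcal D$ with interior $G^\circ$,*
$$
-\inf_{Q\in G^\circ}D(C\|Q)\le\liminf_N\frac1N\log\Pr(\mathcal P_M\in G\mid\boldsymbol Y)\le\limsup_N\frac1N\log\Pr(\mathcal P_M\in G\mid\boldsymbol Y)\le-\inf_{Q\in G}D(C\|Q).
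$$

*(b) If $J=\infty$, then along every data sequence either the lower bound fails for an open set or the upper bound fails for a closed set.*

The upper bound in (a) does not require taking the closure of $G$. Part (b) shows that Proposition 2 is not a consequence of this principle, since the exponent $L(\delta)$ persists where the principle fails.

### 4.4 Shrinking Neighborhoods and the Choice of Depth

**Proposition 5 (Exponents at smaller scales).** *Under the assumptions of Proposition 3, almost surely $N^{-1}\log\Pr\{D(C\|\mathcal P_M)\ge r\mid\boldsymbol Y\}\to-r$ for all $r>0$. Moreover, whenever $\delta_N\to0$ and $\delta_N/\epsilon_N\to\infty$,*
$$
\log\Pr\{d_{TV}(\mathcal P_M,C)\ge\delta_N\mid\boldsymbol Y\}\sim\log\Pr\{D(C\|\mathcal P_M)\ge2\delta_N^2\mid\boldsymbol Y\}\sim-2N\delta_N^2 .
$$

For illustration, take $d=2$, $a_j=j^2$ and a Lipschitz density bounded away from zero. Then $D(C\|C_j)\le\int(c-c_j)^2/c_j=O(4^{-j})$. Level $j$ contributes $O(\min\{4^{-j},j^2/N\})$ to the double sum in $\epsilon_N^2$, so
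$$
\epsilon_N^2=O(4^{-M}+V_N+N^{-1}\log^3N).
$$
The choice $4^M\asymp\sqrt N$ gives $\epsilon_N=O(N^{-1/4})$, the classical minimax order for Lipschitz densities in the plane. The condition in Section 2.2 excludes this depth, as it requires $4^M=o(N^{1/5})$. For $M=\infty$ we obtain $\epsilon_N^2=O(1/\log N)$.

## 5. DISCUSSION

### 5.1 Normalizing to a Copula

A posterior draw need not have uniform margins. Ning and Shephard suggest replacing $Q=\mathcal P_M$ by its own copula $\tilde Q$. This preserves exponential consistency at every copula density.

To see this, let $T$ apply the marginal distribution functions of $Q$ coordinatewise, and let $f_1,\dots,f_d$ be the marginal densities. Then $T$ maps $Q$ to $\tilde Q$, and it maps the measure with density $(c\circ T)\prod_lf_l$ to $C$. Hence
$$
2d_{TV}(\tilde Q,C)\le\Big\|q-(c\circ T)\prod_lf_l\Big\|_1 .
$$
By Lemma 1 below, the right side tends to zero as $d_{TV}(Q,C)\to0$. So if $V_N\to0$, Proposition 2 shows that $\Pr\{d_{TV}(\tilde{\mathcal P}_M,C)\ge\delta\mid\boldsymbol Y\}$ decays exponentially, for exact or rank data.

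### 5.2 Distributions Other Than Copulas

With exact data, Propositions 2–4 hold for arbitrary distributions on $I$ and all $d\ge1$, which includes the classic Pólya tree on an interval. Three changes are needed.

- In Lemma 2, use Hoeffding's inequality and a union bound over the $2^{k^m}$ unions of level-$m$ cells.
- For $k=2$, the proof of Proposition 2(b) gives $\beta_j\ge\alpha_j/3$, so $g(4\alpha/3)$ replaces $g(2\alpha)$.
- In Step 3 of the proof of Proposition 3, use $C(B)\le(J+\log2)/(j\log k)$ for $B\in\Pi_j$, which follows from $J\ge\mathrm{kl}(C(B),k^{-j})$. Then $\sigma^2=O(N^{-1/2})$, and the last term of $\epsilon_N^2$ becomes $N^{-1/2}\log N$.

### 5.3 Limitations

Propositions 3–5 are proved only for exact data. The rank version of Proposition 2 concerns the conjugate update applied to ranks, and not a posterior built from the rank likelihood. We do not identify the exact exponent after normalization.

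## 6. CONCLUSION

With growing depth, the D-P tree posterior is consistent at a copula density exactly when $V_N\to0$. In that case its total variation tail has the universal exponent $L(\delta)$, whether or not the margins are known. Under Kraft's condition and with known margins, finite mutual information is precisely what extends this exponent to a large deviation principle.

# APPENDIX

## A. STANDARD TOOLS

**(T1) Vapnik–Chervonenkis inequality** (Devroye, Györfi and Lugosi 1996, Theorem 12.5). Suppose a class of sets picks out at most $\Gamma_N$ subsets from any $N$ points. Then the empirical measure deviates from the true one by more than $\eta$ on some set of the class with probability at most $8\Gamma_Ne^{-N\eta^2/32}$.

**(T2) Bousquet's inequality** (Bousquet 2002). Let $X_i$ be i.i.d. centered vectors in a separable Hilbert space, with $\|X_i\|\le b$ and $\mathrm E\langle v,X_i\rangle^2\le\sigma^2$ for all unit $v$. Let $W=\|\sum_{i\le N}X_i\|$. With probability at least $1-e^{-x}$,
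$$
W\le\mathrm EW+\sqrt{2x(N\sigma^2+2b\,\mathrm EW)}+bx/3\le2\mathrm EW+\sqrt{2N\sigma^2x}+4bx/3 .
$$

**(T3) Divergences.** We have $D(P\|Q)\ge2d_{TV}^2(P,Q)$ and $D(P\|Q)\ge\int(\sqrt p-\sqrt q)^2$. The divergence is convex and lower semicontinuous. It is the increasing limit of the divergences of the restrictions to $\Pi_j$.

**(T4) Dirichlet moments.** If $\boldsymbol Z\sim Dirichlet(\beta)$ and $\beta_+=\sum_i\beta_i$, then $\mathrm E(-\log Z_i)\le\log(\beta_+/\beta_i)+1/\beta_i$. This follows from the digamma bounds $\log x-1/x\le\psi(x)\le\log x$.

## B. PROOFS

### B.1 Proof of Proposition 1

We first recall that Dirichlet vectors with a given mean decrease in convex order as their precision increases (see Letac and Piccioni 2018; Yu 2011). Let $\theta$ be a probability vector and $\rho<\rho'$. Let $G_i\sim Gamma(\rho\theta_i)$ and $G_i'\sim Gamma((\rho'-\rho)\theta_i)$ be independent, and put $G^*=G+G'$. Then $\mathrm E(G\mid G^*)=(\rho/\rho')G^*$.

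For convex $\phi$, the function $\Phi(g)=|g|\phi(g/|g|)$, with $|g|=\sum_ig_i$, is convex and homogeneous. A Gamma vector's sum is independent of its proportions, so Jensen's inequality gives
$$
\rho\,\mathrm E\phi(G/|G|)=\mathrm E\Phi(G)\ge(\rho/\rho')\,\mathrm E\Phi(G^*)=\rho\,\mathrm E\phi(G^*/|G^*|). \tag{3}
$$

Let $M$ be finite, and let $\mathcal R$ be a Dirichlet process with base measure $K\bar{\mathcal P}_M$. Its splitting vectors at the cells $A\in\Pi_{j-1}$, $j\le M$, are independent Dirichlet vectors. They have the same means as the posterior vectors $\boldsymbol Z_A$, and precisions $K\bar{\mathcal P}_M(A)$.

We claim that $K\bar{\mathcal P}_M(A)\le ka_j+n_A$, which is the posterior precision of $\boldsymbol Z_A$. Equality holds at the root. If the claim holds at $A$, then for a child $B$,
$$
K\bar{\mathcal P}_M(B)=K\bar{\mathcal P}_M(A)\frac{a_j+n_B}{ka_j+n_A}\le a_j+n_B\le ka_{j+1}+n_B .
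$$

For $B\in\Pi_M$, the ratios $\mathcal R(S\cap B)/\mathcal R(B)$ are independent of one another and of the splitting vectors, with means $\mu(S\cap B)/\mu(B)$. The mass $\mathcal R(S)$ is affine in each of these variables separately. Replace each ratio by its mean, and then replace the splitting vectors one at a time by the $\boldsymbol Z_A$. By Jensen's inequality and (3), every continuous convex $\phi$ satisfies
$$
\mathrm E\{\phi(\mathcal P_M(S))\mid\boldsymbol Y\}\le\mathrm E\phi(W),\qquad W\sim Beta(Kz,K(1-z)). \tag{4}
$$
The case $M=\infty$ follows by taking limits. The cases $z\in\{0,1\}$ are trivial.

For (a), take $\phi(w)=(w-z)^2$. If $S\in\Pi_1$, then $\mathcal P_M(S)$ has exactly the law of $W$.

For (b), we use the two-point case of the identity of Cifarelli and Regazzini (1990):
$$
\mathrm E\{vW+v'(1-W)\}^{-K}=v^{-Kz}v'^{-K(1-z)},\qquad v,v'>0 .
$$
It follows from the substitution $w\mapsto vw/\{vw+v'(1-w)\}$ in the Beta integral. Take $v=z/y$ and $v'=(1-z)/(1-y)$. The convex function $\phi(w)=\{vw+v'(1-w)\}^{-K}$ is at least one for $w\le y$, and $\mathrm E\phi(W)=e^{-K\,\mathrm{kl}(z,y)}$. Now apply (4). For Beta variables themselves this tail bound is known (Dümbgen 1998).

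For (c), draw a level-$M$ cell from each of the two densities by descending the tree. From $A\in\Pi_{j-1}$, the histogram moves to $B$ with probability $n_B/n_A$. The posterior mean follows the same rule, except that with probability $ka_j/(ka_j+n_A)$ it picks a uniform child. The two descents can therefore be coupled to separate first at level $j$ with probability at most
$$
\sum_{A\in\Pi_{j-1}}\frac{n_A}N\,\frac{ka_j}{ka_j+n_A}\le\frac{k^ja_j}N .
$$
Summing over $j$ proves (c). $\square$

### B.2 Four Lemmas

**Lemma 1.** *Let $T_N$ act coordinatewise by distribution functions on $[0,1]$ whose densities $f_{N1},\dots,f_{Nd}$ tend to $1$ in $L^1$. Then $\|(c\circ T_N)\prod_lf_{Nl}-c\|_1\to0$ for every integrable $c$.*

*Proof.* The map $c\mapsto(c\circ T_N)\prod_lf_{Nl}$ is a linear isometry of $L^1$, so it suffices to treat uniformly continuous $c$. For such $c$ the claim holds because $T_N$ tends uniformly to the identity and $\prod_lf_{Nl}\to1$ in $L^1$. $\square$

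**Lemma 2.** *For exact or rank data, the following hold on one event of probability one. For each cell, $n_B/N\to C(B)$. For every sequence $m\to\infty$ with $k^m=o(N)$, we have $h_m\to c$ in $\mu$-measure.*

*Proof.* We follow the approach of Lugosi and Nobel (1996) to data-dependent partitions. Consider all unions of boxes from product grids with at most $v$ intervals on each axis. This class has $\Gamma_N\le(N+1)^{dv}2^{v^d}$. For $v=\lfloor(\eta^2N/64)^{1/d}\rfloor$ the bound in (T1) is summable, because $d\ge2$. We work on the event where, for every rational $\eta\in(0,1)$, the deviation over this class is eventually at most $\eta$.

Let $k^m=o(N)$, with constant $m$ allowed. For exact data put $\xi_{l,i}=i2^{-m}$. For rank data let $\xi_{l,i}$ be the order statistic of rank $\lfloor(N+1)i2^{-m}\rfloor$ in coordinate $l$ of $U_1,\dots,U_N$, with $\xi_{l,0}=0$ and $\xi_{l,2^m}=1$.

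Let $T_N$ be the coordinatewise piecewise linear map sending $i2^{-m}$ to $\xi_{l,i}$, with derivatives $f_{Nl}$. Put $\hat B=T_N(B)$ for $B\in\Pi_m$. Then $Y_i\in B$ exactly when $U_i\in\hat B$, so
$$
\rho_N:=\sum_{B\in\Pi_m}|n_B/N-C(\hat B)|\to0 .
$$

For rank data, each slab of the grid contains $N2^{-m}$ points up to an error of $2$, and its $C$-mass equals its width. Thus, for both kinds of data,
$$
\|f_{Nl}-1\|_1\le\rho_N+2^{m+1}/N\to0 .
$$
For constant $m$, uniformity of the margins now gives $C(\hat B)\to C(B)$, which proves the first claim.

For $m\to\infty$, Lemma 1 gives $\sum_B|C^a(\hat B)-C^a(B)|\to0$. Since $C^a\le C$ and $c_m\to c$ in $L^1$,
$$
\|(c-h_m)_+\|_1\le\|c-c_m\|_1+\sum_B|C^a(B)-C^a(\hat B)|+\rho_N\to0 .
$$
Given $\eta>0$, choose a finite union of cells $S$ with $\mu(S^c)<\eta$ and $C^s(S)<\eta$. By the first claim, $\int_S(h_m-c)\to C^s(S)$. With the last display, this yields $\limsup\int_S|h_m-c|\le\eta$. Hence $\limsup\int\min(1,|h_m-c|)\le2\eta$. $\square$

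**Lemma 3.** *On the event of Lemma 2, $\|(c-\bar p_m)_+\|_1\to0$ whenever $m\to\infty$ and $k^m=o(N)$.*

*Proof.* Put $\tau_j=k^ja_j/N$. Then $\tau_{j+1}\ge k\tau_j$ and
$$
\bar p_j/\bar p_{j-1}=(\tau_j+h_j)/(\tau_j+h_{j-1}).
$$
Fix $\eta>0$, and let $\ell$ be the largest $j\le m$ with $\tau_j\le\eta$. Then $\ell\to\infty$, and Proposition 1(c) gives $\|\bar p_\ell-h_\ell\|_1\le4\eta$. Moreover,
$$
\int\min\{1,|\log(\bar p_m/\bar p_\ell)|\}\le\sum_{i=1}^{m-\ell}\int\min\Big\{1,\frac{|h_{\ell+i}-h_{\ell+i-1}|}{\eta k^{i-1}}\Big\}.
$$
The $i$th term is at most $2/(\eta k^{i-1})$, and it tends to zero by Lemma 2. So the sum tends to zero, and $\bar p_m/\bar p_\ell\to1$ in measure.

Since $\int\bar p_\ell=1$, it follows that $\bar p_m-\bar p_\ell\to0$ in measure. Therefore $\limsup\int\min(1,|\bar p_m-c|)\le4\eta$. As $\eta$ is arbitrary, $\bar p_m\to c$ in measure. The claim follows by dominated convergence, because $(c-\bar p_m)_+\le c$. $\square$

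**Lemma 4.** *If $V_N\to0$, there are levels $m\le M$ with $m\to\infty$ and $k^m=o(N)$ such that, for any data and every $\eta>0$,*
$$
N^{-1}\log\Pr\{\|p_M/p_m-1\|_1>\eta\mid\boldsymbol Y\}\to-\infty .
$$

*Proof.* Put $\zeta=\{\log(1/V_N)\}^{-1/2}$. Then $\zeta\to0$, and $\zeta N\to\infty$ because $V_N\ge1/(a_1+N)$. Let $m$ be the largest $j\le M$ with $k^j\le\zeta N$. If $m=M$ there is nothing to prove, so suppose $m<M$. Then $k^m>\zeta N/k$.

For large $N$ and $m<j\le M$, we have $Nk^{-j}<1/\zeta\le1/(2V_N)$, whereas $a_j+Nk^{-j}\ge1/V_N$. Hence $a_j\ge Nk^{-j}$, and
$$
\sum_{m<j\le M}1/a_j\le2V_N .
$$

For $B\in\Pi_m$ let $X_B=k^m\int_B|p_M/p_m-1|$. These variables lie in $[0,2]$ and are independent under the posterior. Call $B$ light if $n_B\le\zeta^{-2}$. The fraction of cells that are not light is at most $N\zeta^2/k^m\le k\zeta$.

The ratio $p_M/p_m$ averages to one on each $B$. For a light cell, (1) therefore gives
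$$
\mathrm E(X_B^2\mid\boldsymbol Y)\le\exp\{4V_N(\zeta^{-2}+1)\}-1=O(V_N\log(1/V_N)).
$$
So for large $N$, $\Pr(X_B>\eta\mid\boldsymbol Y)\le V_N^{1/2}=\exp(-\zeta^{-2}/2)$. The probability that at least $\eta k^m$ light cells have $X_B>\eta$ is then at most
$$
2^{k^m}\exp(-\eta k^m\zeta^{-2}/2)\le\exp\{-\eta N/(4k\zeta)\}
$$
for large $N$. Outside this event, $\|p_M/p_m-1\|_1=k^{-m}\sum_BX_B\le3\eta+2k\zeta$. Since $\eta$ is arbitrary, the lemma follows. $\square$

### B.3 Proof of Proposition 2

For part (a) we work on the event of Lemma 2. Note that
$$
d_{TV}(\mathcal P_M,C)=s+\|(c-p_M)_+\|_1 .
$$

*Upper bound.* Take $m$ from Lemma 4 and put $r=p_M/p_m$. Since $p_M\ge r\min(c,p_m)$, we have $(c-p_M)_+\le(c-p_m)_++c(1-r)_+$. For every $R>0$, this gives
$$
\|(c-p_M)_+\|_1\le\max_S\{C^a(S)-\mathcal P_m(S)\}+\|c-c_m\|_1+\|(c-R)_+\|_1+R\|r-1\|_1,
$$
where $S$ ranges over unions of level-$m$ cells.

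Fix $0<\eta<\delta/2$ and choose $R$ large. By Lemma 4, the last three terms sum to less than $\eta$ outside an event of superexponentially small probability. Off that event, $d_{TV}(\mathcal P_M,C)\ge s+\delta$ forces
$$
\mathcal P_m(S)<z-\delta+\eta,\qquad z=C^a(S),
$$
for some $S$. This requires $\delta-\eta<z\le1-s$.

By Lemma 3, eventually $\bar{\mathcal P}_m(S)\ge z-\eta$ for all $S$. The function $\mathrm{kl}(\cdot,y)$ increases on $[y,1]$, so Proposition 1(b) bounds the probability for each $S$ by
$$
\exp\{-N\,\mathrm{kl}(z-\eta,z-\delta+\eta)\}\le\exp\{-NL_s(\delta-2\eta)\}.
$$
There are $2^{k^m}=e^{o(N)}$ sets $S$. Letting $\eta\to0$ proves the upper bound. It follows that $\mathrm E\{d_{TV}(\mathcal P_M,C)\mid\boldsymbol Y\}\to s$, and Jensen's inequality gives the assertion about $\bar{\mathcal P}_M$.

*Lower bound.* Fix $\delta<z<1-s$ and $0<y<z-\delta$. Since $C^a$ has no atoms, some Borel set has $C^a$-mass $z$ and $C^s$-mass zero. Approximate it in $C$-measure by a union $S$ of cells of a fixed level $\ell$. Then $C^a(S)$ and $C(S)$ are as close to $z$ as we wish. In particular, we may assume $y<C^a(S)-\delta$ and $0<C(S)<1$. The event $\mathcal P_M(S)<C^a(S)-\delta$ implies $d_{TV}(\mathcal P_M,C)>s+\delta$.

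For $M\ge\ell$, the vector $q=(\mathcal P_M(B))_{B\in\Pi_\ell}$ has a fixed positive prior density on the open simplex. Its posterior is proportional to this prior times $\prod_Bq_B^{n_B}$, and the normalizing constant is at most $\prod_B(n_B/N)^{n_B}$. Recall that $n_B/N\to C(B)$. Integrating over a small neighborhood of any interior point $q$ with $\sum_{B\subset S}q_B<C^a(S)-\delta$ gives
$$
\liminf\frac1N\log\Pr\{d_{TV}(\mathcal P_M,C)\ge s+\delta\mid\boldsymbol Y\}\ge-\sum_BC(B)\log\frac{C(B)}{q_B}.
$$
Let $q_B$ tend to $yC(B)/C(S)$ for $B\subset S$, and to $(1-y)C(B)/C(S^c)$ otherwise. The right side tends to $-\mathrm{kl}(C(S),y)$. Now let $C(S)\to z$ and $y\uparrow z-\delta$, and optimize over $z$. The endpoint $z=1-s$ is covered by continuity. This proves (a).

*Part (b).* Here (2) fails, so $M$ is finite. We use products of affinities, in the spirit of Kakutani (1948). Suppose some data sets satisfy $\mathrm E(\|p_M-c\|_1\mid\boldsymbol Y)\to0$. We show that $V_N\to0$.

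Since $c_j\to c$ almost everywhere, there are $\ell$, $\eta>0$ and a set $F$ of positive measure on which $c\ge\eta$ and $|c_j/c-1|\le1/10$ for all $j\ge\ell$. Put $R=2/\mu(F)$. Doob's maximal inequality on $(I,\mu)$ gives
$$
\mu\Big(\max_{j\le M}h_j>R\Big)\le1/R,\qquad\max_{j\le M}|\bar p_j-c_j|\to0\ \text{ in measure}.
$$
We may therefore choose points $x=x_N\in F$ such that
$$
\max_{j\le M}h_j(x)\le R,\qquad\max_{j\le M}|\bar p_j(x)-c_j(x)|\to0,\qquad\mathrm E\{|p_M(x)-c(x)|\mid\boldsymbol Y\}\to0 .
$$

Write $Z_{B_j(x)}\sim Beta(\alpha_j,\beta_j)$ under the posterior. Then $a_1\le\alpha_j\le R(a_j+Nk^{-j})$. For large $N$ and $\ell<j\le M$, we have $\bar p_j(x)/\bar p_{j-1}(x)\le3/2$. So the mean of $Z_{B_j(x)}$ is at most $3/(2k)$, and $\beta_j\ge\alpha_j$.

Let $g(\alpha)=\Gamma(\alpha+\frac12)^2/\{\alpha\Gamma(\alpha)^2\}$. For $Z\sim Beta(\alpha,\beta)$,
$$
(\mathrm E\sqrt Z)^2/\mathrm EZ=g(\alpha)/g(\alpha+\beta).
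$$
This ratio is less than one, so $g$ is strictly increasing. Stirling's formula gives $g(\alpha)=1-1/(4\alpha)+O(\alpha^{-2})$. Hence there is $\kappa>0$ with $g(\alpha)/g(2\alpha)\le e^{-\kappa/\alpha}$ for all $\alpha\ge a_1$. By independence,
$$
\frac{\{\mathrm E(\sqrt{p_M(x)}\mid\boldsymbol Y)\}^2}{\bar p_M(x)}\le\exp\Big\{-\frac\kappa R\sum_{\ell<j\le M}\frac1{a_j+Nk^{-j}}\Big\}.
$$
The left side tends to one, by the choice of $x$ and because $c(x)\ge\eta$. So the sum tends to zero. The first $\ell$ terms of $V_N$ also tend to zero, and therefore $V_N\to0$. $\square$

### B.4 Proof of Proposition 3

Since $\sum_A\Delta_A=J<\infty$, dominated convergence gives $\epsilon_N\to0$. The chain rule and (T3) give
$$
D(C\|\mathcal P_M)=D(C\|C_M)+\sum_{j\le M}\sum_{A\in\Pi_{j-1}}C(A)D(\theta_A\|\boldsymbol Z_A). \tag{5}
$$
Related decompositions appear in Watson, Nieto-Barajas and Holmes (2014) and in Corrêa, Stern and Stern (2025). The summands are nonnegative and independent under the posterior.

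It suffices to treat rational $t$. Fix $t<t'<1$, and write $\nu_B=NC(B)$ and $e_B=n_B-\nu_B$.

*Step 1: no cell has too few points.* Choose $\lambda>0$ with $t'\lambda\le1-e^{-\lambda}$. For each cell $B\in\Pi_j$, the process $\exp\{\lambda(t'\nu_B-n_B)\}$ is a supermartingale in $N$ that starts at one. By the maximal inequality,
$$
\Pr(a_j+n_B<t'\nu_B\text{ for some }N)\le e^{-\lambda a_j}.
$$
Monotonicity and (2) imply $a_j/j\to\infty$, so $\sum_jk^je^{-\lambda a_j}<\infty$. By Borel–Cantelli, only finitely many cells ever have $a_j+n_B<t'\nu_B$. By the strong law, each of them does so only finitely often. Thus, almost surely, for all large $N$,
$$
a_j+n_B\ge t'\nu_B\qquad\text{for all }j\ge1\text{ and }B\in\Pi_j. \tag{6}
$$

*Step 2: one node.* Fix $A\in\Pi_{j-1}$ with $C(A)>0$, and index its children by $i$. Write $\theta=\theta_A$ and $\nu=\nu_A$, and define
$$
b_i=a_j+(1-t)\nu_i,\qquad\beta_i=b_i+e_i=a_j+n_i-t\nu_i,\qquad\pi_i=b_i/b_+ .
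$$
By (6), $\beta_i\ge(1-t/t')\max(a_j,t'\nu_i)$. Hence both $b_i$ and $\beta_i$ are at least $\frac12(t'-t)(a_j+\nu_i)$.

Let $X=t\nu D(\theta\|\boldsymbol Z_A)$ and $\Lambda_A=\log\mathrm E(e^X\mid\boldsymbol Y)$. Tilting the posterior by $e^X$ makes $\boldsymbol Z_A\sim Dirichlet(\beta)$. If $\tilde{\mathrm E}$ denotes the tilted expectation, then $e^{-\Lambda_A}=\tilde{\mathrm E}e^{-X}$, so $\Lambda_A\le\tilde{\mathrm E}X$. By (T4),
$$
\Lambda_A\le\nu D(\theta\|\pi)+\sum_i\nu_i\Big\{\log\frac{\beta_+}{b_+}+\log\frac{b_i}{\beta_i}+\frac1{\beta_i}\Big\}.
$$
The inequality $\log x\le x-1$ gives
$$
\log\frac{\beta_+}{b_+}\le\frac{\sum_ie_i}{b_+},\qquad\log\frac{b_i}{\beta_i}\le-\frac{e_i}{b_i}+\frac{e_i^2}{b_i\beta_i}.
$$
The terms linear in $e$ add up to $\sum_i\nu(\pi_i-\theta_i)e_i/b_i$. Both $\nu\pi_i$ and $\nu\theta_i$ are at most $b_i/(1-t)$, so
$$
\frac{\nu|\pi_i-\theta_i||e_i|}{b_i}\le\nu(\sqrt{\pi_i}-\sqrt{\theta_i})^2+\frac{\nu(\pi_i+\theta_i)e_i^2}{2b_i^2}\le\nu(\sqrt{\pi_i}-\sqrt{\theta_i})^2+\frac{e_i^2}{(1-t)b_i}.
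$$
By (T3), there is a constant $K_t$, depending only on $t$ and $t'$, such that
$$
\Lambda_A\le2\nu D(\theta\|\pi)+K_t\sum_i\frac{\nu_i+e_i^2}{a_j+\nu_i}.
$$

Finally, $\pi=(1-w)\theta+w\boldsymbol u$ with $w=ka_j/b_+$. Convexity gives
$$
\nu D(\theta\|\pi)\le wN\Delta_A\le\frac{kN}{1-t}\,\frac{a_j\Delta_A}{a_j+\nu}.
$$

*Step 3: summation.* By concavity, $\sum_{B\in\Pi_j}\nu_B/(a_j+\nu_B)\le N/(a_j+Nk^{-j})$. Summing Step 2 over the nodes in (5), we obtain
$$
\log\mathrm E\big[e^{tND(C\|\mathcal P_M)}\mid\boldsymbol Y\big]\le O(N\epsilon_N^2)+K_tW^2,\qquad W^2=\sum_{j\le M}\sum_{B\in\Pi_j}\frac{e_B^2}{a_j+\nu_B}.
$$
Since $\mathrm Ee_B^2\le\nu_B$, we have $\mathrm EW^2\le NV_N$.

Let $\Phi(x)\in\ell^2$ have coordinates $1_B(x)/\sqrt{a_j+\nu_B}$, for $j\le M$ and $B\in\Pi_j$. Then $W=\|\sum_i\{\Phi(Y_i)-\mathrm E\Phi(Y_i)\}\|$, and $\|\Phi\|^2\le\sum_j1/a_j$.

For a unit vector $v$ with level-$j$ block $v_j$, the level-$j$ part of $\langle v,\Phi\rangle$ has squared $L^2(C)$ norm at most $\|v_j\|^2\max_{B\in\Pi_j}C(B)/(a_j+\nu_B)$. Uniform margins give $C(B)\le2^{-j}$. By the Minkowski and Cauchy–Schwarz inequalities, we may therefore take
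$$
\sigma^2=\sum_j\min\{1/N,\,2^{-j}/a_1\}=O(N^{-1}\log N)
$$
in (T2). With $x=2\log N$, Borel–Cantelli gives $W\le2\sqrt{NV_N}+O(\log N)$ almost surely. Hence $W^2=O(N\epsilon_N^2)$. $\square$

### B.5 Proof of Proposition 4

*(a) Upper bound.* Let $r\le\inf_GD(C\|Q)$ be finite. Markov's inequality and Proposition 3 give $\Pr(\mathcal P_M\in G\mid\boldsymbol Y)\le e^{-tNr+o(N)}$. Let $t\uparrow1$ and optimize over $r$.

*(a) Lower bound.* We adapt the argument of Schwartz (1965), making it uniform in $M$. In this part $\mathrm E$ and $\Pr$ refer to the prior.

The ratio $\mathrm E\prod_ip_M(Y_i)/\prod_ic(Y_i)$ has sampling mean at most one. So almost surely it is eventually at most $N^2$. Almost surely, too, $n_B/N\to C(B)$ for all cells and $N^{-1}\sum_i\log c(Y_i)\to J$. We work on this event, which does not depend on $G$.

Let $Q\in G^\circ$ have density $q$ and $D(C\|Q)<\infty$. Mixing $Q$ with a small multiple of $\mu$ keeps it in $G^\circ$ and raises the divergence arbitrarily little. We may thus assume that $q$ is bounded below. Let $q_\ell$ be its average over the cells of $\Pi_\ell$, and $Q_\ell$ the corresponding measure.

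Put $r=p_M/p_\ell$ and $\omega=\sum_{j>\ell}1/a_j$. For every $x$ we have $\mathrm Er(x)=1$. By (1) with no data, $\mathrm E\{r(x)-1\}^2\le e^{2\omega}-1$. By (T4), with Fatou's lemma if $M=\infty$, the nonnegative variable $r(x)-1-\log r(x)$ has mean at most $\omega$. Given $\eta>0$, we may therefore fix $\ell$ so large that, for all $x$ and all $M\ge\ell$,
$$
\mathrm E|r(x)-1|\le\eta/2,\quad\mathrm E|\log r(x)|\le\eta/2,\quad\|q-q_\ell\|_1\le\eta,\quad D(C\|C_\ell)\le\eta .
$$

Consider the independent events
$$
F_1=\{\sup|\log(p_\ell/q_\ell)|<\eta\},\qquad F_2=\Big\{\int q_\ell|r-1|\le\eta\Big\}.
$$
The first has a positive probability that does not depend on $M$. The second has probability at least $1/2$. On $F=F_1\cap F_2$ we have $\|p_M-q\|_1\le e^\eta-1+2\eta$, so $\mathcal P_M\in G$ when $\eta$ is small.

For every $x$, $\mathrm E\{\log p_M(x)\mid F\}\ge\log q_\ell(x)-2\eta$. Bayes' formula and Jensen's inequality give, for large $N$,
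$$
\Pr(\mathcal P_M\in G\mid\boldsymbol Y)\ge\frac{\Pr(F)}{N^2}\exp\Big\{\sum_i\log\frac{q_\ell(Y_i)}{c(Y_i)}-2\eta N\Big\}.
$$
The sum divided by $N$ tends to
$$
-D(C\|C_\ell)-D(C_\ell\|Q_\ell)\ge-\eta-D(C\|Q).
$$
Let $\eta\to0$ and optimize over $Q$.

*(b)* By (1) with $m=0$, the function $\bar p_M$ is bounded for any data. Hence $\int c\log_+p_M\le\int c\,p_M<\infty$ with posterior probability one. As $J=\infty$, it follows that $D(C\|\mathcal P_M)=\infty$ with posterior probability one.

Since $C$ has no atoms, there are functions $\chi_1,\chi_2,\dots:I\to\{-1,1\}$ that are independent and symmetric under $C$. Let $Q_i$ have density $c(1+\chi_i/2)$. Then $D(C\|Q_i)=\frac12\log\frac43<1$, and $d_{TV}(Q_i,Q_{i'})=1/4$ for $i\ne i'$.

Suppose the lower bound holds for all open sets. For each $i$ there is then $N_i\ge i$ at which the open ball of radius $1/16$ about $Q_i$ has posterior probability greater than $e^{-N_i}$. By inner regularity, the same is true of a compact subset $G_i$ of this ball on which $D(C\|\cdot)=\infty$.

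The sets $G_i$ are at mutual distance at least $1/8$, so $G=\bigcup_iG_i$ is closed. We have $\inf_GD(C\|Q)=\infty$, but $\limsup N^{-1}\log\Pr(\mathcal P_M\in G\mid\boldsymbol Y)\ge-1$. The upper bound therefore fails for $G$. $\square$

### B.6 Proof of Proposition 5

Let $S=\{x\in I:x_1\le1/2\}$, so that $C(S)=1/2$.

The set $\{Q:D(C\|Q)>r\}$ is open by (T3). The densities $2c\{y1_S+(1-y)1_{S^c}\}$ have divergence $\mathrm{kl}(1/2,y)$, which takes every nonnegative value. So the infimum of the divergence over this open set is $r$, and the first claim follows from Proposition 4(a).

For the second claim, Pinsker's inequality and Proposition 3 give, for every $t<1$,
$$
\Pr\{d_{TV}(\mathcal P_M,C)\ge\delta_N\mid\boldsymbol Y\}\le\Pr\{D(C\|\mathcal P_M)\ge2\delta_N^2\mid\boldsymbol Y\}\le\exp\{-2tN\delta_N^2+o(N\delta_N^2)\}.
$$

Conversely, $\mathcal P_M(S)$ has a $Beta(ka_1/2,ka_1/2)$ prior, and its posterior is proportional to that prior times $y^{n_S}(1-y)^{N-n_S}$. Integrate over $0\le y-\frac12-\delta_N\le1/N$, and bound the normalizing constant by the maximum of the likelihood. This gives
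$$
\Pr\{d_{TV}(\mathcal P_M,C)\ge\delta_N\mid\boldsymbol Y\}\ge\frac{\text{const}}N\exp\Big\{-N\max_y\mathrm{kl}(n_S/N,y)\Big\},
$$
where the maximum is over the same interval.

Since $\delta_N\gg N^{-1/2}\log N$, almost surely $n_S/N-1/2=o(\delta_N)$, and also $\log N=o(N\delta_N^2)$. The maximum is therefore $2\delta_N^2\{1+o(1)\}$, which matches the upper bound. $\square$
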